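# A Short Convergence Proof for the Subgradient Method in Uniformly Convex Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of a theorem of Alber and Iusem on the normalized subgradient method with generalized projections. A continuous convex function is minimized over a closed convex subset of a smooth, uniformly convex Banach space, with positive stepsizes that tend to zero and have a divergent sum. If the modulus of convexity has a quadratic lower bound, or if the feasible set is bounded, then the lower limit of the objective values equals the optimal value. Both cases follow from one linear estimate, which we derive directly from the definition of the modulus of convexity.

**Key words:** *subgradient method, mirror descent, generalized projection, duality mapping, modulus of convexity.*

**AMS Subject Classification:** 90C25, 90C48, 46B20.

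## 1 Introduction

This note concerns the problem

$$\min f(x)\quad\text{s.t.}\quad x\in\Omega. \tag{1.1}$$

Here $B\ne\{0\}$ is a real Banach space, $f:B\to\mathbf R$ is convex and continuous, and $\Omega\subseteq B$ is nonempty, closed and convex. The optimal value $f^*=\inf_\Omega f$ need not be attained and may be $-\infty$.

We write $\langle\cdot,\cdot\rangle$ for the pairing of $B^*$ with $B$, and $\|\cdot\|_*$ for the dual norm. A subgradient $u\in\partial f(x)$ is a functional with $\langle u,y-x\rangle\le f(y)-f(x)$ for every $y\in B$. The modulus of convexity of $B$ is the nondecreasing function

$$\delta(t)=\inf\Big\{1-\tfrac12\|a+b\| :\ \|a\|=\|b\|=1,\ \|a-b\|\ge t\Big\},\qquad 0\le t\le2. \tag{1.2}$$

(Requiring $\|a-b\|=t$, as in [2], gives the same function when $\dim B\ge2$; see [8, Section 1.e]. In dimension one, (1.2) gives $\delta(t)\ge t^2/4$, so that case is also covered below.)

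Throughout, $B$ is *uniformly convex*, meaning that $\delta(t)>0$ for $t>0$, and *smooth*, meaning that its norm is Gâteaux differentiable away from the origin. The normalized duality mapping $J:B\to B^*$ is defined by

$$\langle Jx,x\rangle=\|x\|^2,\qquad \|Jx\|_*=\|x\|.$$

It is positively homogeneous, and it is the Gâteaux derivative of $\frac12\|\cdot\|^2$ [6]. Since $B$ is reflexive and strictly convex, each $\varphi\in B^*$ has a unique generalized projection [1],

$$\pi_\Omega(\varphi)=\arg\min_{y\in\Omega}\Big\{\tfrac12\|y\|^2-\langle\varphi,y\rangle\Big\}. \tag{1.3}$$

We measure progress by the Bregman distance

$$D(x,y)=\tfrac12\|x\|^2-\langle Jx,y\rangle+\tfrac12\|y\|^2\ \ge\ 0, \tag{1.4}$$

which is denoted $V(Jx,y)$ in [2].

Starting from any $x^1\in B$, the method computes

$$x^{k+1}=\pi_\Omega\big(Jx^k-\alpha_kg^k\big),\qquad g^k=\frac{u^k}{\|u^k\|_*},\qquad u^k\in\partial f(x^k), \tag{1.5}$$

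with stepsizes such that

$$\alpha_k>0,\qquad \lim_{k\to\infty}\alpha_k=0,\qquad \sum_{k=1}^\infty\alpha_k=\infty. \tag{1.6}$$

If $u^k=0$, then $x^k$ minimizes $f$ on $B$ and the step is undefined. We therefore consider infinite sequences with $u^k\neq0$ for all $k$.

We now review earlier work. Polyak [12] proved that $\liminf_k f(x^k)=f^*$ in Hilbert spaces. Alber and Iusem [2, Theorem 3.1] extended this to uniformly convex and uniformly smooth spaces, provided that $\delta(t)\ge Ct^2$ for some $C>0$ or that $\Omega$ is bounded. They assume that $\partial f$ is bounded on bounded sets, and deduce the continuity of $f$ from this. Their argument passes to the modulus of smoothness of $B^*$. It treats the two hypotheses separately, quoting for each an estimate for duality mappings from [1], and concludes with a lemma on numerical recurrences that rests on the Abel–Dini criterion.

The iteration (1.5) is an instance of mirror descent [10, 3]. Short analyses of normalized mirror descent are known in finite dimensions when the function generating $D$ is *assumed* to be strongly convex; see [14, Section 3] and [11, Section 2]. To obtain the theorem of [2] by that route, one must first show that $\delta(t)\ge Ct^2$ makes $\|\cdot\|^2$ strongly convex. For bounded $\Omega$ strong convexity can fail, and one needs uniform convexity of $\|\cdot\|^2$ on bounded sets instead. Results of this type are due to Zălinescu [16] and to Xu and Roach [15]; see also [4]. Sprung [13] simplified the proof of the Xu–Roach inequalities, obtaining the lower bounds through convex conjugation and the duality between the moduli of convexity and smoothness.

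The point of this note is that a much cruder estimate suffices. Under either hypothesis of [2], for each $\epsilon>0$ and all sufficiently small $\alpha>0$, we have

$$D(x,y)\ge\alpha\big(\|x-y\|-\epsilon\big)\qquad\text{for all }x,y\in\Omega.$$

Lemma 2.1 proves this in a few lines from (1.2). When it is inserted in the usual mirror descent inequality, the length of the step cancels and a telescoping sum remains. This proves Theorem 3.1, which contains [2, Theorem 3.1], by one argument for both hypotheses. The proof uses no modulus of smoothness, no duality theory for moduli, no quoted inequality for $J$ and no recurrence lemma. We do not revisit the rate estimates or the weak convergence results of [2].

Several ingredients are classical. Lemma 2.1 can also be deduced from the stronger inequalities of [15, 13]. Its proof separates norms from directions, an idea going back to Clarkson [7], and uses the refined triangle inequality (2.3), for which see [9]. Lemma 2.2 is the standard three-point inequality [5, 3]. The use of a ball inside a level set is Polyak's device, and it appears in [2] as well. Our contribution is to isolate the linear estimate, prove it directly, and show that it is all the geometry the theorem needs.

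## 2 Two auxiliary inequalities

The first inequality is the only place where the modulus of convexity enters the argument.

**Lemma 2.1** *Let $K\subseteq B$. Suppose that $\delta(t)\ge Ct^2$ on $[0,2]$ for some $C>0$, or that $K$ is bounded. Then for every $\epsilon>0$ there is $c>0$ such that*

$$D(x,y)\ge\alpha\big(\|x-y\|-\epsilon\big)\qquad\text{for all }x,y\in K,\quad 0\le\alpha\le c. \tag{2.1}$$

**Proof.** Since $D\ge0$, we may assume that $\|x-y\|>\epsilon$. Write $x=ra$ and $y=sb$, with $r,s\ge0$ and $\|a\|=\|b\|=1$. Put $m=\min\{r,s\}$ and $t=\|a-b\|$. By (1.2),

$$1+\langle Ja,b\rangle=\langle Ja,a+b\rangle\le\|a+b\|\le2-2\delta(t).$$

Hence

$$D(x,y)=\tfrac12(r-s)^2+rs\big(1-\langle Ja,b\rangle\big)\ \ge\ \tfrac12(r-s)^2+2m^2\delta(t). \tag{2.2}$$

Also, $x-y=(r-m)a-(s-m)b+m(a-b)$, so

$$\|x-y\|\le|r-s|+mt. \tag{2.3}$$

If $|r-s|\ge\frac12\|x-y\|$, then (2.2) gives $D(x,y)\ge\frac18\|x-y\|^2$.

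Otherwise $mt\ge\frac12\|x-y\|>\epsilon/2$. In this case $\delta(t)\ge\kappa t^2$ for a constant $\kappa>0$ independent of $x$ and $y$. Indeed, under the first hypothesis we take $\kappa=C$. Under the second, $K$ lies in a ball of some radius $R\ge\epsilon$ about the origin, so $\epsilon/(2R)\le t\le2$ and we take $\kappa=\frac14\delta\big(\epsilon/(2R)\big)$. Now (2.2) gives $D(x,y)\ge2\kappa(mt)^2\ge\frac\kappa2\|x-y\|^2$.

In both cases $D(x,y)\ge c\|x-y\|$ with $c=\epsilon\min\{\frac18,\frac\kappa2\}$, and (2.1) follows. ■

The second inequality is the optimality condition for (1.3), rewritten in terms of $D$.

**Lemma 2.2** *Let $x\in B$, $g\in B^*$, $\alpha>0$ and $y=\pi_\Omega(Jx-\alpha g)$. Then, for every $z\in\Omega$,*

$$D(x,z)-D(y,z)\ \ge\ \alpha\langle g,y-z\rangle+D(x,y). \tag{2.4}$$

**Proof.** The function minimized in (1.3) has a nonnegative derivative at $y$ in the feasible direction $z-y$. That is, $\langle Jy-Jx+\alpha g,\,z-y\rangle\ge0$. Expanding (1.4), we obtain

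$$D(x,z)-D(y,z)-D(x,y)=\langle Jy-Jx,\,z-y\rangle\ge\alpha\langle g,y-z\rangle.\qquad ■$$

## 3 Convergence of the subgradient method

**Theorem 3.1** *Let $B$ be a smooth, uniformly convex Banach space, $\Omega\subseteq B$ a nonempty closed convex set, and $f:B\to\mathbf R$ a continuous convex function. Let $\{x^k\}$ be generated by (1.5), (1.6). Assume one of the following:*

*1) $\delta(t)\ge Ct^2$ on $[0,2]$ for some $C>0$;*

*2) $\Omega$ is bounded or, more generally, $\{x^k\}$ is bounded.*

*Then*

$$\liminf_{k\to\infty}f(x^k)=\inf_{x\in\Omega}f(x).$$

**Proof.** Since $x^k\in\Omega$ for $k\ge2$, the lower limit is at least $f^*$. Suppose that it is larger, and choose $z\in\Omega$ with $f(z)<\liminf_k f(x^k)$. By continuity, there is $\epsilon>0$ such that, for all large $k$,

$$\langle u^k,z+w-x^k\rangle\le f(z+w)-f(x^k)<0\qquad\text{whenever }\|w\|\le2\epsilon.$$

Dividing by $\|u^k\|_*$ and taking the supremum over $w$, we get $\langle g^k,x^k-z\rangle\ge2\epsilon$. Therefore, with $s_k=\|x^{k+1}-x^k\|$,

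$$\langle g^k,x^{k+1}-z\rangle\ge2\epsilon-s_k. \tag{3.1}$$

Apply Lemma 2.1 with this $\epsilon$ and $K=\{x^k:k\ge1\}$. Since $\alpha_k\to0$, we have $\alpha_k\le c$ for all large $k$. Thus there is $N$ such that, for $k\ge N$, inequalities (2.4), (3.1) and (2.1) give

$$D(x^k,z)-D(x^{k+1},z)\ \ge\ \alpha_k(2\epsilon-s_k)+\alpha_k(s_k-\epsilon)\ =\ \epsilon\alpha_k.$$

Summing and using $D\ge0$, we find that $\epsilon\sum_{k\ge N}\alpha_k\le D(x^N,z)<\infty$. This contradicts (1.6). ■

Uniformly smooth spaces are smooth, so Theorem 3.1 contains both cases of [2, Theorem 3.1]. It also contains the variant for bounded sequences in [2, Remark 3.2].

**Remark 3.2** Convexity of $f$ was used only through the implication

$$f(y)<f(x^k)\ \Longrightarrow\ \langle g^k,y-x^k\rangle\le0.$$

With the same assumptions on $B$, $\Omega$ and the stepsizes, and under 1) or 2), the proof therefore applies to any upper semicontinuous $f:B\to\mathbf R$ and any unit functionals $g^k$ with this property. This includes quasiconvex objectives, with unit normals to their strict level sets in place of normalized subgradients.

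**Remark 3.3** Under 1), the constant $\kappa=C$ in the proof of Lemma 2.1 does not depend on $\epsilon$. That proof then shows that $D(x,y)\ge\gamma\|x-y\|^2$ for all $x,y\in B$, where $\gamma=\min\{\frac18,\frac C2\}$. Since $\alpha_ks_k-\gamma s_k^2\le\alpha_k^2/(4\gamma)$, Lemma 2.2 yields

$$D(x^{k+1},z)\le D(x^k,z)-\alpha_k\langle g^k,x^k-z\rangle+\frac{\alpha_k^2}{4\gamma}\qquad\text{for all }z\in\Omega,\ k\ge1.$$

Up to the constant, this is inequality (3.2) of [2], on which Theorems 3.4 and 3.9 of that paper are based.
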